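# Do the optimal $k$-means codebooks determine the distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal $k$-means codebooks of a distribution inherit its symmetries. We ask whether the converse holds, and more generally whether the optimal codebooks of all sizes $k\ge1$ determine the distribution. They do for finitely supported distributions on the line. In the plane they do not: two distinct finitely supported distributions can have the same optimal codebooks and the same optimal distortions for every $k$. Even mutually singular distributions can have the same optimal codebooks. In high dimension, any two finitely supported distributions with the same mean become indistinguishable once mixed with a suitable third one. All the examples satisfy the margin condition of [10].

**MSC:** 62H30, 62E10.
**Keywords:** $k$-means, quantization, identifiability, isometry group, margin condition.

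## 1. Introduction

The $k$-means method summarizes a distribution $P$ on a Hilbert space $\mathcal H$ by a codebook, that is a finite set $\mathbf c\subset\mathcal H$, chosen to minimize the distortion
$$R(\mathbf c,P)=\int \min_{c\in\mathbf c}\|x-c\|^2\,dP(x).$$
Write $R_k^*(P)$ for the least distortion of a codebook with at most $k$ points, and $\mathcal M_k(P)$ for the set of codebooks that achieve it. These optimal codebooks, also called principal points [4], generalize the mean, which is the case $k=1$.

The structure of $\mathcal M_k(P)$ is central to the work of Levrard [9, 10]. Under a margin condition, which limits the mass near the boundaries of the optimal Voronoi cells, this set is finite and can be estimated at a fast rate. Moreover, an isometry that preserves $P$ preserves $\mathcal M_k(P)$ ([5, Lemma 4.7], [10, Lemma 1]). This invariance is used in [10] to locate optimal codebooks and to rule out the margin condition, and that paper ends by asking how far the isometry group explains the structure of $\mathcal M_k(P)$.

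We look in the opposite direction. If an isometry preserves $\mathcal M_k(P)$ for every $k$, must it preserve $P$? More generally, **can two different distributions have the same optimal codebooks for every $k$?**

The closest known results suggest that they cannot. The optimal codebooks determine $P$ if the masses of their cells are also given, since the quantized distributions converge to $P$ [13]. Liu and Pagès [11] proved that the whole function $\mathbf c\mapsto R(\mathbf c,P)$ on two-point codebooks determines $P$. Among distributions with a density, the positions of the code points are enough, by the point density theorem [2, 5]. To our knowledge, the question has not been raised for general distributions.

We show that they can, as soon as the dimension is at least two. Knowing the optimal distortions as well does not restore uniqueness. In high dimension we identify exactly which finitely supported differences can be hidden: the only obstructions are those already visible at $k=1$, namely the mean and the total variance.

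Section 2 sets the notation, gives the positive results, and states a criterion for non-identifiability. Section 3 treats high dimensions and Section 4 treats the plane. Section 5 lists what remains open, and Section 6 contains the proofs.

## 2. Notation and indistinguishable distributions

The space $\mathcal H$ is separable, and all distributions have bounded support. The definitions above extend to finite positive measures. We use the following standard facts ([5, Section 4], [3], [10, Section 2]). The set $\mathcal M_k(P)$ is not empty. If the support of $P$ has at least $k$ points, then every $\mathbf c\in\mathcal M_k(P)$ has exactly $k$ points, the boundaries of its Voronoi cells are $P$-null, and each code point is the centroid of its cell.

Let $\mu$ be a measure with $N$ atoms, of weights $\mu_y$. The *cost* of a partition $\Pi$ of the atoms is
$$C(\Pi)=\sum_{V\in\Pi}C(V),\qquad C(V)=\sum_{y\in V}\mu_y\|y-c_V\|^2,$$
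where the *center* $c_V$ is the centroid of $V$. An *optimal $k$-partition* has least cost among partitions with $k$ cells. For $k\le N$, the elements of $\mathcal M_k(\mu)$ are the sets of centers of optimal $k$-partitions, and these partitions are their Voronoi partitions. For $k\ge N$, the set $\mathcal M_k(\mu)$ depends only on the support.

When we refer to the margin condition of [10, Definition 2], distances are measured to the boundaries of the Voronoi cells. It holds whenever the boundaries of all optimal codebooks stay away from the support, in particular for finitely supported distributions.

**Definition 1.** Two distributions are *indistinguishable*, written $P\sim Q$, if $\mathcal M_k(P)=\mathcal M_k(Q)$ for every $k\ge1$. A distribution $P$ is *identifiable* if $P\sim Q$ implies $Q=P$.

An isometry $T$ preserves every $\mathcal M_k(P)$ if and only if $T\sharp P\sim P$, where $T\sharp P$ is the image of $P$ under $T$. So the converse of the invariance lemma holds for identifiable distributions.

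### 2.1 Some instances of identifiability

**Densities.** Suppose that $P$ has a density $f$ on $\mathbb R^d$, and let $\mathbf c_k\in\mathcal M_k(P)$. The uniform distribution on $\mathbf c_k$ converges weakly to the distribution with density proportional to $f^{d/(d+2)}$ ([2], [5, Theorem 7.5]). Hence two indistinguishable distributions that both have densities are equal.

**Finitely supported distributions.** Here the point density theorem gives nothing, but each optimal cell provides linear equations on the weights. In two cases these equations suffice.

**Proposition 1.** *A distribution $P$ with $N$ atoms is identifiable in each of the following cases.*

*i) It has optimal $k$-partitions $\Pi_k$, $1\le k\le N$, such that each refines the previous one.*

*ii) Its support lies on a line.*

The proof is in Section 6.1. Case ii) uses the exchange argument for interval partitions from [1], which is applied to $k$-means in [6].

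### 2.2 A criterion for non-identifiability

Our first tool says that structure at a very small scale does not affect small codebooks.

**Lemma 1.** *Let $\mu$ have $N$ atoms. For all small enough $\rho>0$, the following holds. Let $\mu'$ be obtained by replacing each atom with a measure that has the same mass and barycenter and is supported in the ball of radius $\rho$ around the atom. Call these measures clusters.*

*i) For $k\le N$, we have $\mathcal M_k(\mu')=\mathcal M_k(\mu)$. The boundaries of these codebooks are at positive distance from the $N$ balls.*

*ii) For $k\ge N$, no Voronoi cell of a codebook in $\mathcal M_k(\mu')$ meets two clusters.*

It is convenient to put a price on code points instead of fixing their number, as in the Lagrangian approach to clustering [7]. For $\lambda>0$, a partition is *$\lambda$-optimal* if it minimizes $C(\Pi)+\lambda|\Pi|$ over all partitions.

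**Definition 2.** Fix disjoint sets of atoms of $\mu$, called *blocks*, with union $S$.

- A partition is *intact* if each block lies in a single cell.
- A partition is *resolved* if, for every $x\in S$, the other atoms in the cell of $x$ (if any) lie outside $S$ and have barycenter $x$.

The measure $\mu$ *switches* if, for every $\lambda>0$, its $\lambda$-optimal partitions are all intact, or are all resolved, or consist of one intact and one resolved partition with different numbers of cells.

The centers of an intact partition depend on a block only through its mass and barycenter. The centers of a resolved partition do not depend on the weights in $S$ at all. So these weights stay hidden if no partition of an intermediate kind is ever optimal.

**Proposition 2.** *Suppose that $\mu$ switches, and let $D$ be a line through its barycenter. One can add finitely many atoms on $D$ to obtain a measure $\mu'$, and find $\eta>0$, with the following property.*

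*Let $\nu_1,\nu_2$ be signed measures on $S$, of total variation at most $\eta$, that have the same mass and the same first moment on each block. Then $\mu'+\nu_1\sim\mu'+\nu_2$. If also $\int\|x\|^2d\nu_1=\int\|x\|^2d\nu_2$, the two measures have the same optimal distortions for every $k$.*

Lemma 1 and Proposition 2 are proved in Sections 6.2 and 6.3. It remains to build measures that switch. We do so with near ties that are decided by light atoms, a device familiar from hardness reductions for $k$-means [12].

## 3. Indistinguishable distributions in high dimension

The codebook of size one is the mean, and its distortion is the total variance $\operatorname{Var}(P)=R_1^*(P)$. The next theorem shows that all the other values of $k$ together may reveal nothing more about a given component of a mixture.

**Theorem 1.** *Let $\mathcal H$ be infinite-dimensional and let $S\subset\mathcal H$ be finite. There exist a finitely supported distribution $F$ and $\varepsilon\in(0,1)$ with the following property. For a distribution $A$ on $S$, write $P_A=(1-\varepsilon)F+\varepsilon A$. Then, for all distributions $A,B$ on $S$:*

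*i) $P_A\sim P_B$ if and only if $A$ and $B$ have the same mean;*

*ii) when they do, $R_k^*(P_A)=R_k^*(P_B)$ for every $k$ if and only if $\operatorname{Var}(A)=\operatorname{Var}(B)$.*

The proof is in Section 6.4. It uses only finitely many dimensions, whose number depends on $S$. The weight $\varepsilon$ is small and also depends on $S$. In return, nothing is assumed about the geometry of $S$, and $A$ and $B$ may have disjoint supports.

The mechanism is as follows. Each point of $S$ is the barycenter of many light, remote atoms, which we call *clients*. At high prices the clients are served by other code points, and $S$ is too light to be split. At one critical price all the clients are released together, and it becomes worthwhile to put a code point at every point of $S$. At much lower prices the clients are taken away again. They leave in opposite pairs, so these code points never move.

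The construction respects the linear symmetries of $S$. As a result, the converse of the invariance lemma fails for every nontrivial finite group.

**Corollary 1.** *Let $\mathcal H$ be infinite-dimensional. Let $\mathcal G$ be a finite group of linear isometries of a finite-dimensional subspace $E\neq\{0\}$, extended by the identity on $E^\perp$. There is a finitely supported $P$ such that every $T\in\mathcal G$ preserves every $\mathcal M_k(P)$, while $T\sharp P\neq P$ for all $T\in\mathcal G$ other than the identity.*

A short proof is given in Section 6.5.

## 4. Indistinguishable distributions in the plane

If we may choose the perturbation ourselves, two dimensions are enough.

**Theorem 2.** *Let $T$ be the reflection of $\mathbb R^2$ across the vertical axis. There are distinct distributions $P_t$, $t\in[-1,1]$, with a common finite support, such that $T\sharp P_t=P_{-t}$ and*
$$\mathcal M_k(P_t)=\mathcal M_k(P_0),\qquad R_k^*(P_t)=R_k^*(P_0)\qquad\text{for all } k\ge1 \text{ and all } t.$$
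*In particular, $T$ preserves every $\mathcal M_k(P_1)$ but does not preserve $P_1$.*

The proof, in Section 6.6, applies Proposition 2 to an explicit configuration of sixteen atoms. Together with Proposition 1, this settles the finitely supported case: all finitely supported distributions on $\mathbb R^d$ are identifiable if and only if $d=1$.

The distributions $P_t$ are close to one another in total variation, so one might still hope for approximate identifiability. Repeating the example at smaller and smaller scales rules this out.

**Theorem 3.** *Let $\dim\mathcal H\ge2$. Every neighborhood of a bounded distribution, for the Wasserstein distance $W_2$, contains a continuum of non-atomic distributions that are pairwise indistinguishable and pairwise mutually singular. They can be chosen so that, for each $k$, they have finitely many optimal codebooks, whose boundaries are at positive distance from the support.*

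The proof is in Section 6.7. These distributions satisfy the margin condition for every $k$, so non-identifiability occurs within the class for which [9, 10] give fast rates.

## 5. Conclusion

The optimal codebooks determine a finitely supported distribution on the line, and they determine a density among densities. From dimension two on they do not determine a general distribution, even together with the optimal distortions. A symmetry shared by all the sets $\mathcal M_k(P)$ need not be a symmetry of $P$.

Two questions are left open. First, we do not know whether every distribution on the line is identifiable. The proof of Proposition 1 starts from the partition into single atoms, and we have no substitute for this when the support is infinite. Second, we do not know whether Theorem 1 holds with $F$ and $S$ in the same space $\mathbb R^d$, $d\geq 2$.

## 6. Proofs

### 6.1 Proof of Proposition 1

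Let $Q\sim P$. The support of $P$ belongs to $\mathcal M_{N+1}(Q)$ and has only $N$ points. So $Q$ has at most $N$ support points, $R^*_{N+1}(Q)=0$, and $\operatorname{supp}Q\subset\operatorname{supp}P$. Exchanging the roles of $P$ and $Q$ shows that the supports are equal.

The two distributions therefore have the same optimal partitions, with the same centers. With $h=dQ/dP$, every cell $V$ of an optimal partition satisfies
$$\int_V h(x)(x-c_V)\,dP(x)=0=\int_V(x-c_V)\,dP(x).$$
Suppose that $V$ is the disjoint union of two sets $V_1,V_2$ with different centroids, and that $h$ equals a constant $h_i$ on $V_i$. Then
$$(h_1-h_2)P(V_1)(c_{V_1}-c_V)=0,\qquad\text{so that}\qquad h_1=h_2. \tag{1}$$

*Case i).* The function $h$ is constant on the cells of $\Pi_N$. The partition $\Pi_k$ is obtained by merging two cells of $\Pi_{k+1}$, so by (1) this property passes from $\Pi_{k+1}$ to $\Pi_k$. For $k=1$ it gives $Q=P$.

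*Case ii).* The cells of optimal partitions are now intervals of atoms. For consecutive intervals $I^-,J,I^+$ with $J\ne\emptyset$, we have
$$C(I^-\cup J)+C(J\cup I^+)\le C(I^-\cup J\cup I^+)+C(J), \tag{2}$$
with strict inequality if $I^-$ and $I^+$ are both nonempty. Indeed,
$$C(I^-\cup J)-C(J)=C(I^-)+\frac{P(I^-)P(J)}{P(I^-)+P(J)}\,\|c_J-c_{I^-}\|^2,$$
and both factors of the last term increase strictly when $J$ is replaced by $J\cup I^+$.

Suppose that a cell $J$ of a partition $\Pi'$ lies in a cell $I=I^-\cup J\cup I^+$ of a partition $\Pi$. An *exchange* produces two new partitions. The first follows $\Pi$ to the left of $I$, uses the cell $I^-\cup J$, and then follows $\Pi'$. The second follows $\Pi'$ to the left of $J$, uses $J\cup I^+$, and then follows $\Pi$. The total number of cells is unchanged, and by (2) the total cost does not increase.

We first recall why $k\mapsto R_k^*$ is convex. Take optimal partitions with right endpoints $a_1<\dots<a_{k-1}$ and $a'_1<\dots<a'_{k+1}$. Let $i$ be the least index with $a'_{i+1}\le a_i$. Then cell $i+1$ of the second partition lies in cell $i$ of the first. The exchange gives two partitions with $k$ cells, so $2R_k^*\le R_{k-1}^*+R_{k+1}^*$.

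We now show by downward induction from $k=N$ that $h$ is constant on the cells of every optimal $k$-partition. Suppose this holds for $k+1$, and that $h$ is not constant on a cell $I$ of an optimal $k$-partition. By (1), $h$ changes value at least twice along $I$. An optimal $(k+1)$-partition cuts at both places, so it has a cell $J\subset I$ with $I^-$ and $I^+$ nonempty. The exchange then gives
$$R_{k_1}^*+R_{k_2}^*<R_k^*+R_{k+1}^*\qquad\text{for some } k_1+k_2=2k+1,$$
which contradicts convexity. The case $k=1$ gives $Q=P$. ∎

### 6.2 Proof of Lemma 1

*i)* Let $k\le N$ and $\mathbf c\in\mathcal M_k(\mu')$. Its points are centroids, so they stay in a bounded set, and $R(\mathbf c,\mu)\le R_k^*(\mu)+O(\rho)$. Assign each atom of $\mu$ to a nearest point of $\mathbf c$. This gives a partition $\Pi$, and if $c(V)$ is the point assigned to the cell $V$, then
$$R(\mathbf c,\mu)=C(\Pi)+\sum_{V\in\Pi}\mu(V)\|c_V-c(V)\|^2 .$$
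There are finitely many partitions. Hence, for small $\rho$, $\Pi$ is an optimal $k$-partition and $\mathbf c$ is within $O(\sqrt\rho)$ of some $\mathbf c^*\in\mathcal M_k(\mu)$.

No atom lies on a boundary of $\mathbf c^*$. So, for small $\rho$, each ball lies well inside one cell of $\mathbf c$, and the centroid condition gives $\mathbf c=\mathbf c^*$. Conversely, all elements of $\mathcal M_k(\mu)$ have the same $\mu'$-distortion, namely $R_k^*(\mu)$ plus the sum of the second moments of the clusters about their barycenters. They are therefore all optimal for $\mu'$.

*ii)* For $k\ge N$ we have $R_k^*(\mu')\le\rho^2\mu(\mathcal H)$. So every cluster is within $O(\rho)$ of a code point, uniformly in $k$. Every point of the support is then within $O(\rho)$ of its nearest code point, which proves the claim. ∎

### 6.3 Proof of Proposition 2 and intermediate results

*Proof of Proposition 2.* Let $\mu$ have $N$ atoms. Let $\lambda_1>\dots>\lambda_r$ be the prices at which the $\lambda$-optimal partitions do not all have the same number of cells. Let $j_i^-<j_i^+$ be the extreme numbers of cells at $\lambda_i$. Then $j_1^-=1$, $j_i^+=j_{i+1}^-$ and $j_r^+=N$.

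For each $i$, take $j_i^+-j_i^--1$ pairs of atoms, where each pair consists of two atoms of weight $2\lambda_i$ at distance $1$. Such a pair costs $\lambda_i$ as a single cell. Let $q$ be the total number of pairs. Place them on $D$, with midpoints at distances $L,2L,\dots,qL$ from the barycenter of $\mu$, and call the resulting measure $\mu'$. For large $L$, Lemma 1 applies after rescaling by $1/L$, with $\mu$ and the $q$ pairs as clusters.

We claim that, for each $k$, the optimal $k$-partitions of $\mu'$ are all intact or all resolved. For $k\le q+1$ they cut no cluster, so they are intact.

For $k\ge q+1$ they are *separated*, meaning that no cell meets two clusters. Among separated partitions, the minimizers of $C(\Pi)+\lambda_i|\Pi|$ are obtained as follows:

- use a $\lambda_i$-optimal partition of $\mu$;
- split all pairs of cost greater than $\lambda_i$, and none of smaller cost;
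- split any subset of the pairs of cost $\lambda_i$.

By our choice of the number of pairs, the numbers of cells of these minimizers fill an interval of integers. The intervals for consecutive $i$ share an endpoint, and together they cover $[q+1,N+2q]$.

So, for each $k$ in this range, there is an $i$ such that every optimal $k$-partition of $\mu'$ induces a $\lambda_i$-optimal partition of $\mu$. If the $\lambda_i$-optimal partitions are not all of one kind, then there are exactly two, with $j_i^-$ and $j_i^+$ cells. These cannot both occur for the same $k$, because there are fewer than $j_i^+-j_i^-$ pairs of cost $\lambda_i$. This proves the claim.

Costs are continuous in the weights. So, for small $\eta$, the measures $\mu'+\nu_1$ and $\mu'+\nu_2$ have the same support as $\mu'$, and their optimal $k$-partitions are among those of $\mu'$. On a resolved partition, the two measures have the same centers and the same cost. On an intact partition, they have the same centers, and their costs differ by the constant $\int\|x\|^2d(\nu_1-\nu_2)$. Both assertions now follow from the claim. ∎

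In the constructions we allow one or two atoms of infinite weight, called *anchors*. A cell containing one anchor is centered at it, and its cost is summed over its other atoms. A cell containing two anchors has infinite cost. In a resolved partition, we require the "other atoms" of Definition 2 to have finite weight.

**Lemma 2.** *Suppose that $\mu$ has one or two anchors, that it switches, and that its $\lambda$-optimal partitions are intact for large $\lambda$. Then $\mu$ still switches when the anchors are given a sufficiently large finite weight $W$.*

*Proof.* Otherwise, since there are finitely many partitions, we can find $W_l\to\infty$ and $\lambda_l\to\lambda\in[0,\infty]$ such that the set $\mathcal O$ of $\lambda_l$-optimal partitions does not depend on $l$ and violates Definition 2. As $l\to\infty$, the cost of each partition converges to its cost under $\mu$.

If $0<\lambda<\infty$, then $\mathcal O$ is a subset of the $\lambda$-optimal partitions of $\mu$. The condition in Definition 2 passes to subsets, so this is a contradiction.

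If $\lambda=0$, then $\mathcal O$ contains only the partition into singletons, which is resolved.

If $\lambda=\infty$, a member of $\mathcal O$ has at most as many cells as there are anchors. Either it has one cell, or it is a cheapest two-cell partition of a measure $\mu$ with two anchors. In the second case it is optimal for $\mu$ at all large prices. In both cases it is intact. ∎

Below, $c(y)$ denotes the center of the cell containing the atom $y$.

**Lemma 3.** *A $\lambda$-optimal partition has the following properties.*

*(a) $\|y-c(y)\|\le\|y-c_V\|$ for every atom $y$ and every cell $V$.*

*(b) $\mu(V)\|c_V-c_{V'}\|^2\ge\lambda$ for distinct cells $V,V'$ with $\mu(V)<\infty$.*

*(c) For every set $Y$ of atoms of finite weight and every $z\in\mathcal H$,*
$$\sum_{y\in Y}\mu_y\big(\|y-c(y)\|^2-\|y-z\|^2\big)\le\lambda .$$
*In particular, $\|y-c(y)\|^2\le\lambda/\mu_y$.*

*Proof.* Compare with the partitions obtained, respectively, by moving $y$ to $V$, by merging $V$ into $V'$, and by making $Y$ a new cell. Bound the new cost using the old centers and, in the last case, the point $z$. ∎

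### 6.4 Proof of Theorem 1

The "only if" statements follow from the case $k=1$. For the converse statements, it is enough to build a measure that switches with $S$ as its only block. We then apply Proposition 2 with $\nu_1=\eta A$ and $\nu_2=\eta B$, and normalize.

After a similarity, we may assume that $S=\{x_1,\dots,x_m\}$ with $0<\|x_i\|\le1$. Let $E$ be a finite-dimensional subspace containing $S$, and write $z=z_E+z_\perp$ for the decomposition along $E\oplus E^\perp$. Let $\delta\le1$ be the least distance between two points of $S\cup\{0\}$. Set
$$p=\frac1{4m},\quad w=\frac{400}{\delta^2},\quad b=m(p+w),\quad \lambda_0=\frac{p\delta^2}{400},\quad K=\sqrt{\frac{4b}{\lambda_0}},\quad v=10^4K^2 .$$
Let $n$ be a large integer and let $\omega=w/(2n)$. The constants in $O(\cdot)$ depend only on $m$ and $\delta$.

Choose orthonormal vectors $f,e_1,\dots,e_n,g_1,\dots,g_n$ in $E^\perp$, and let $U=\{\pm e_1,\dots,\pm e_n\}$. The measure $\mu$ has the following atoms.

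| Atoms | Positions | Weight of each |
|---|---|---|
| anchor | $0$ | $\infty$ |
| block | $x_i$ | $p$ |
| clients | $x_i+ve$, for $e\in U$ | $\omega$ |
| gate of $e\in U$ | $(v+\sqrt{v^2-2})\,e\pm2f$ | $1/8$ |
| trap of $e_j$ and $-e_j$ | $\sqrt v\,g_j\pm e_j$ | $\lambda_0/2$ |

Gates and traps are called *pairs*. As a single cell, a gate costs $1$ and a trap costs $\lambda_0$. A pair is *open* if its two atoms lie in different cells, and *closed* otherwise. Note that $b$ is the total weight of $S$ and the clients.

Fix a $\lambda$-optimal partition. The letters (a), (b), (c) refer to Lemma 3.

**Step 1: for $\lambda>2b$, the partition is intact.** Suppose that some $x_i$ lies in a cell $V$ without the anchor, with center $c$. By (a), $\|c\|^2\le2\langle x_i,c\rangle\le2\|c_E\|$. The pairs lie in $E^\perp$, so $\mu(V)\|c_E\|\le b$. Then (b) gives $\lambda\le\mu(V)\|c\|^2\le2b$, a contradiction. So all of $S$ lies in the cell of the anchor.

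**Step 2: for $\lambda\le\lambda_0/32$, the partition is resolved.** By (c), each trap atom is within $1/4$ of its center, each gate atom within $1$, and each $x_i$ within $\delta/100$. So the cell of $x_i$ contains no other atom, except possibly clients.

A client is at distance at most $\sqrt{v^2-v+2}\le v-0.4$ from one atom of its trap, hence at most $v-0.15$ from some center. It is at distance at least $v-0.01$ from $c(x_i)$. By (a), each $x_i$ is alone in its cell.

From now on, $\lambda_0/32\le\lambda\le2b$.

**Step 3: where the clients go.** By (c), every atom other than a client is within $K=\sqrt v/100$ of its center. So a cell that contains an atom of a pair contains nothing else, apart from clients and possibly the other atom of that pair.

The center $c$ of such a cell satisfies $\|c\|^2\ge v/2$, $\|c\|\le3v$ and $\|c_E\|\le K\le v/8$. If the client $x_i+ve$ belongs to this cell, then comparing with the anchor in (a) gives $2\langle x_i+ve,c\rangle\ge v/2$. Hence $\langle e,c\rangle\ge1/8$, which holds for at most $576v^2$ directions $e$. The cell thus contains $O(1)$ clients, of total weight $O(1/n)$.

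It follows that $c$ is within $O(1/n)$ of the midpoint of the pair if the pair is closed, and of the relevant atom if it is open. It also follows that merging the two cells of an open pair, or splitting the cell of a closed pair between its two atoms, changes $C(\Pi)$ by the cost of the pair, up to $O(1/n)$. For large $n$ we conclude that
$$\begin{gathered}\text{all gates are open if }\lambda\le\tfrac12,\qquad \text{all gates are closed if }\lambda\ge2,\\ \text{all traps are closed if }\lambda\ge2\lambda_0.\end{gathered} \tag{3}$$

Call a cell *central* if it contains no atom of a pair. Call a central cell *free* if it does not contain the anchor. By (b), a free cell $V$ has $\mu(V)\ge\lambda/(v+1)^2$, so there are $O(1)$ free cells. By orthogonality, $\mu(V)\|(c_V)_\perp\|\le\omega vm\sqrt n$. Therefore
$$\|(c_V)_\perp\|=O(n^{-1/2}),\qquad \xi:=\sum_{V\text{ free}}\mu(V)\|(c_V)_\perp\|^2=O(1/n). \tag{4}$$

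Now consider a client $y=x_i+ve$. Up to $O(n^{-1/2})$, the quantity $\|y-c\|^2-v^2$ takes the following values.

| Center $c$ | $\Vert y-c\Vert^2-v^2$ |
|---|---|
| nearer center of the trap of $e$, if open | $\Vert x_i\Vert^2+1-v$ |
| center of the gate of $e$, if closed | $\Vert x_i\Vert^2-2$ |
| anchor | $\Vert x_i\Vert^2$ |
| center of a free cell | at least $0$ |
| any other center | at least $\Vert x_i\Vert^2+2$ |

By (a), the client goes to its trap if that trap is open. Otherwise it goes to its gate if that gate is closed. In the remaining case it goes to a central cell.

Let $G\subset U$ be the set of directions whose gate is open and whose trap is closed. The central cells then partition the set formed by the anchor and the $m$ *columns*
$$Y_i=\{x_i\}\cup\{x_i+ve:e\in G\}.$$
Each column has weight $q=p+|G|\omega$.

**Step 4: if $q\delta^2\ge100\lambda$, the free cells are exactly the columns.** By (4), for $y\in Y_i$ and any central center $c$,
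$$\|y-c\|^2=\|y-x_i\|^2+\|x_i-c_E\|^2+O(n^{-1/2}).$$
Apply (c) with $Y=Y_i$ and $z=x_i$. It shows that some central center satisfies $\|x_i-c_E\|^2\le\delta^2/100+O(n^{-1/2})$. By (a), every $y\in Y_i$ then has $\|x_i-c(y)_E\|<\delta/2$.

So a cell that meets $Y_i$ contains neither the anchor nor an atom of another column. Two different cells inside $Y_i$ would have centers $O(n^{-1/2})$ apart, which contradicts (b). This proves the step.

**Step 5: for $\lambda\le1/2$, the partition is resolved.** All gates are open by (3). Since $e$ and $-e$ share a trap, we have $G=-G$.

If $\lambda\ge2\lambda_0$, then $G=U$ and $q\delta^2\ge400$. If $\lambda<2\lambda_0$, then $q\delta^2\ge p\delta^2=400\lambda_0$. In both cases Step 4 applies. The cell of $x_i$ is therefore $Y_i$, and its clients come in pairs that are symmetric about $x_i$.

**Step 6: for $1/2\le\lambda\le2b$, only two partitions can occur.** All traps are closed by (3). Put $s=|G|/(2n)$, so that $q=p+sw$. If there is a free cell, then (b), applied with the cell of the anchor, gives
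$$\tfrac12\le\lambda\le mq+\xi=\tfrac14+msw+\xi. \tag{5}$$

If $s=0$, then (4) and (5) show that there is no free cell. This determines an intact partition $\Pi^-$. If $s>0$, then $\lambda<2$ by (3). If $s=1$, Step 4 therefore determines a resolved partition $\Pi^+$, which has more cells than $\Pi^-$.

It remains to exclude $0<s<1$. Write $\theta+m\omega v^2$ for the cost of a closed gate together with its $m$ clients. Splitting the cost of the central cells along $E\oplus E^\perp$ gives
$$C(\Pi)+\lambda|\Pi|=H(\lambda)+2ns(\lambda-\theta)+\Gamma-\xi .$$
Here $H(\lambda)$ is the same for $\Pi$, $\Pi^-$ and $\Pi^+$, and
$$\Gamma=\sum_{i=1}^m\sum_{y\in Y_i}\mu_y\|x_i-c(y)_E\|^2+\lambda\,\#\{\text{free cells}\}.$$
For $\Pi^-$ and $\Pi^+$ we have $\xi=0$, and $\Gamma$ equals respectively
$$\Gamma_0=p\sum_i\|x_i\|^2\le\tfrac14,\qquad\Gamma_1=\lambda m\ge\tfrac12 .$$
Since $\Pi$ is at least as good as both of them,
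$$\Gamma-\xi\le(1-s)\Gamma_0+s\Gamma_1. \tag{6}$$

Suppose first that $1/2\le s<1$. Step 4 applies, so $\Gamma=\Gamma_1$, and (6) gives $\xi\ge(1-s)/4$. On the other hand,
$$\xi=\frac{m\omega^2v^2}{q}\Big\|\sum_{e\in G}e\Big\|^2\le\frac{m\omega^2v^2}{q}\,2n(1-s)\le2m\omega v^2(1-s).$$
These two bounds are incompatible for large $n$.

Suppose now that $0<s<1/2$. We have $\Gamma\ge\psi(s)$, where
$$\psi(s)=\min_{\mathbf c\ni0}\Big\{(p+sw)\sum_i\min_{c\in\mathbf c}\|x_i-c\|^2+\lambda(|\mathbf c|-1)\Big\}.$$
This function is concave in $s$, and $\psi(0)=\Gamma_0$ because $\lambda>\Gamma_0$. A codebook with $m-j$ nonzero points leaves at least $j$ of the $x_i$ at distance at least $\delta/2$ from it. At $s=1/2$, each of these costs at least $50>\lambda$. So $\psi(1/2)\ge\Gamma_1$, and by concavity
$$\Gamma\ge\Gamma_0+2s(\Gamma_1-\Gamma_0).$$
With (6), this gives $\xi\ge s/4>0$. So there is a free cell, and (5) gives $1/4\le(4mw+1)\xi$. This contradicts (4) for large $n$.

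Steps 1, 2, 5 and 6 show that $\mu$ switches when $n$ is large. By Lemma 2 the anchor can be given a finite weight, which completes the proof. ∎

### 6.5 Proof of Corollary 1

Choose $x\in E$ with $\|x\|=1/3$ and trivial stabilizer in $\mathcal G$. Let $S$ be the union of the orbits of $x$, $2x$ and $3x$. The measure built in Section 6.4 is $\mathcal G$-invariant. In Proposition 2, take the line $D$ parallel to $f$. It is fixed pointwise by $\mathcal G$, so $F$ is $\mathcal G$-invariant too.

Let $A$ be uniform on $S$, and let $B=A+t(\delta_x-2\delta_{2x}+\delta_{3x})$ for a small $t>0$. Then $P_B\sim P_A$, and $P_A$ is $\mathcal G$-invariant. So $\mathcal G$ preserves every $\mathcal M_k(P_B)$. Under $P_B$, the atom $2x$ is lighter than every other atom of its orbit. Hence only the identity of $\mathcal G$ preserves $P_B$. ∎

### 6.6 Proof of Theorem 2

Let $X=\{-11,-9,9,11\}$. For a small $\omega>0$, let $\mu$ have the following atoms.

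| Atoms | Positions | Weight of each |
|---|---|---|
| anchors | $(\pm10,0)$ | $\infty$ |
| satellites | $(x,0)$, for $x\in X$ | $1$ |
| pair | $(0,\pm1)$ | $(1-787\omega)/2$ |
| clients | $(x,\pm100)$, for $x\in X$ | $\omega$ |

There are two blocks, each made of an anchor and its two neighboring satellites. We show that $\mu$ switches. Fix a $\lambda$-optimal partition. As before, (a), (b), (c) refer to Lemma 3.

**Small prices.** Let $\lambda\le10^{-3}$. By (c), every atom other than a client is within $0.05$ of its center. Each client is within $\sqrt{9922}<99.7$ of an atom of the pair, and it is at distance $100$ from the horizontal axis. By (a), every atom of a block is alone in its cell. So the partition is resolved.

**The cells of the satellites.** Let $\lambda\ge10^{-3}$. For small $\omega$, (b) excludes cells made only of clients. So each center is within $O(\omega)$ of the center of the non-client atoms in its cell.

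By (a), a satellite is within distance $1$ of its center. Suppose that its cell does not contain the neighboring anchor. Then we can exclude every other non-client atom from this cell:

- The atoms of the other block are too far away.
- An atom of the pair would pull the center more than $2$ away from the outermost satellite in the cell.
- The other satellite of the block would then put the center within $O(\omega)$ of the anchor, contradicting (b).

So each satellite either lies with its anchor or is *free*, meaning that its cell contains otherwise only clients. By (b), a free satellite requires $\lambda\le1+O(\omega)$. In particular, the partition is intact for $\lambda\ge2$.

**Intermediate prices.** Let $10^{-3}\le\lambda\le2$. By (c), no atom of the pair lies with an anchor. Put $y=1$ if the pair occupies two cells, and $y=0$ otherwise. Let $j$ be the number of free satellites.

Property (a) determines where the clients go.

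- If $y=1$, each client goes to the nearer atom of the pair. The squared distances sum to $8\cdot10^4-784$.
- If $y=0$, the clients $(x,\pm100)$ go to the satellite $(x,0)$ if it is free, and to its anchor otherwise. The squared distances sum to $8\cdot10^4+2(4-j)$.

Such a partition is intact if $j=0$ and resolved if $j=4$.

Moving the centers to the exact centroids changes the cost by $O(\omega^2)$. Write $\lambda=1+\ell\omega$. Every partition of the form just described then satisfies
$$C(\Pi)+\lambda|\Pi|=H(\lambda,\omega)+\omega\,\varphi(y,j)+O(\omega^2),$$
where
$$\varphi(y,j)=\ell(y+j)+3y+2(1-y)(4-j).$$
The term $H$ does not depend on the partition, and the error term does not depend on $\ell$. In particular,
$$\varphi(0,0)=8,\qquad\varphi(1,0)=\ell+3,\qquad\varphi(0,4)=4\ell,\qquad\varphi(1,4)=5\ell+3 .$$

Let $1\le j\le3$. For $\ell\ge1$,
$$\varphi(1,j)-\varphi(1,0)=j\ell\ge1,\qquad \varphi(0,j)-\varphi(1,0)=5-2j+(j-1)\ell\ge1 .$$
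For $\ell\le1$,
$$\varphi(1,j)-\varphi(0,4)=3-(3-j)\ell\ge1,\qquad \varphi(0,j)-\varphi(0,4)=(4-j)(2-\ell)\ge1 .$$
So, for small $\omega$, only $j=0$ and $j=4$ can occur.

Suppose that both occur at the same price. The function $\min(8,\ell+3)-\min(4\ell,5\ell+3)$ has slope at most $-3$ and vanishes at $\ell=1$, so $\ell=1+O(\omega)$. The only candidates are then $(y,j)=(1,0)$ and $(0,4)$, which have four and seven cells. Thus $\mu$ switches.

**The perturbation.** Use Lemma 2 to give the two anchors the same finite weight. Apply Proposition 2 with $D$ the vertical axis, so that $\mu'$ is $T$-invariant. Writing $\delta_x$ for the unit mass at $(x,0)$, let
$$\nu=(\delta_9-2\delta_{10}+\delta_{11})-(\delta_{-9}-2\delta_{-10}+\delta_{-11}).$$
This signed measure has zero mass and zero first moment on each block. Moreover $\int\|x\|^2d\nu=0$ and $T\sharp\nu=-\nu$. The normalizations $P_t$ of the measures $\mu'+t\eta\nu/8$ have all the stated properties. ∎

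### 6.7 Proof of Theorem 3

Embed the distributions $P_{\pm1}$ of Theorem 2 in $\mathcal H$, then center and rescale them. This gives two distinct indistinguishable distributions $p^+$ and $p^-$, with mean zero, on a common support $\{z_1,\dots,z_N\}$ in the unit ball.

Choose a finitely supported $Q_0$ in the interior of the given neighborhood, and give its atoms generation $0$. For a sequence of signs $\tau=(\tau_g)_{g\ge0}$, we define $Q_s^\tau$ recursively, starting from $Q_0^\tau=Q_0$.

At step $s\ge1$, take an atom $y$ of $Q_{s-1}^\tau$ of least generation $g$, using a fixed rule to break ties. Replace it by the atoms $y+r_sz_a$, of generation $g+1$, and divide its mass among them according to $p^{\tau_g}$. The support of $Q_s^\tau$ does not depend on $\tau$. Let $N_s$ be its size.

For each $s$ there are only finitely many distributions $Q_s^\tau$. So we can choose one radius $\rho_s$ for which Lemma 1 applies to all of them and the balls around their atoms are disjoint. We choose the scales successively so that
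$$\sum_{s'>s}r_{s'}\le\rho_s\qquad\text{for every } s .$$
Then $Q_s^\tau$ converges to a compactly supported distribution $Q^\tau$. Both $Q^\tau$ and $Q^\tau_{s+1}$ are obtained from $Q_s^\tau$ as in Lemma 1. If $\rho_0$ is small enough, all the $Q^\tau$ lie in the given neighborhood.

We show by induction on $s$ that $\mathcal M_k(Q_s^\tau)$ does not depend on $\tau$ for $k\le N_s$. This is clear for $s=0$. For $k\le N_s$, Lemma 1 i) gives $\mathcal M_k(Q_{s+1}^\tau)=\mathcal M_k(Q_s^\tau)$. For $N_s\le k\le N_{s+1}$, Lemma 1 ii) shows that the optimal codebooks of $Q_{s+1}^\tau$ consist of the $N_s-1$ untouched atoms together with a set
$$y+r_{s+1}\mathbf c,\qquad\mathbf c\in\mathcal M_{k-N_s+1}(p^{\tau_g}),$$
where $y$ is the atom replaced at step $s+1$ and $g$ is its generation. These sets do not depend on $\tau_g$, because $p^+\sim p^-$.

By Lemma 1 i) again, $\mathcal M_k(Q^\tau)=\mathcal M_k(Q_s^\tau)$ as soon as $N_s\ge k$. So the $Q^\tau$ are pairwise indistinguishable. For each $k$ they have finitely many optimal codebooks, whose boundaries are at positive distance from the support.

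Finally, each point of the support corresponds to a unique atom of $Q_0$ and a unique sequence of digits $(a_g)_{g\geq0}$. Under $Q^\tau$, the digits are independent with laws $p^{\tau_g}$, so $Q^\tau$ has no atoms.

Suppose that $\tau$ and $\tau'$ differ in infinitely many places. Up to exchanging them, there is an infinite set of generations on which $\tau_g=+$ and $\tau'_g=-$. Along this set, the digit frequencies converge almost surely to $p^+$ under $Q^\tau$, and to $p^-$ under $Q^{\tau'}$. The two distributions are therefore mutually singular, a simple case of Kakutani's dichotomy [8]. There is a continuum of sign sequences that differ pairwise in infinitely many places, which completes the proof. ∎

## References

[1] A. Aggarwal, B. Schieber and T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.* 12 (1994).

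[2] J. A. Bucklew. Two results on the asymptotic performance of quantizers. *IEEE Trans. Inform. Theory* 30 (1984).

[3] A. Fischer. Quantization and clustering with Bregman divergences. *J. Multivariate Anal.* 101 (2010).

[4] B. Flury. Principal points. *Biometrika* 77 (1990).

[5] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Lecture Notes in Mathematics 1730, Springer, 2000.

[6] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider and M. Song. Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D. arXiv:1701.07204.

[7] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48 (2001).

[8] S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.* 49 (1948).

[9] C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.* 43 (2015).

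[10] C. Levrard. Quantization/Clustering: when and why does $k$-means work? *Journal de la Société Française de Statistique* 159 (2018).

[11] Y. Liu and G. Pagès. Characterization of probability distribution convergence in Wasserstein distance by $L^p$-quantization error function. *Bernoulli* 26 (2020).

[12] M. Mahajan, P. Nimbhorkar and K. Varadarajan. The planar $k$-means problem is NP-hard. *Theoret. Comput. Sci.* 442 (2012).

[13] D. Pollard. Quantization and the method of $k$-means. *IEEE Trans. Inform. Theory* 28 (1982).
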